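# Lower bounds for approximate Markov perfect equilibria in mean-field games among teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mean-field games among teams of Subramanian, Kumar and Mahajan, in which the agents of a team use identical control laws and randomize independently. They show that a Markov perfect equilibrium (MF-MPE) of the infinite-population game with Lipschitz value functions has error $O(1/\sqrt N)$ when each team has $N$ agents. We show that the exponent cannot be improved and that the constant has no computable bound. From any two-counter machine we construct a game with two teams, three stages, and uniformly bounded and Lipschitz data. If the machine halts after $\tau$ steps, the infinite-population game has an MF-MPE with $O(2^\tau)$-Lipschitz values. For every $N\ge2$, the smallest error of *any* Markov profile, measured at its worst mean field, is then $\Theta(\min\{1,2^\tau/\sqrt N\})$. We also show that the Lipschitz hypothesis is undecidable. Without that hypothesis, a game whose limit has an MF-MPE can have exact MF-MPE for some population sizes $N\ge2$ and a constant error for all the others. The sets of sizes that arise in this way are exactly those in the complexity class NE.

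## 1 Introduction

Large multi-agent systems are often analyzed by solving an infinite-population model and applying its solution to the finite system. For a single team, and for two teams in a zero-sum game, the value function of the limit inherits Lipschitz continuity from the dynamics and the costs. The approximation error can then be bounded from the model alone. General-sum games are different, because their value functions depend on which equilibrium is selected at each state.

Subramanian et al. (2023) introduce a general-sum game among large teams that observe each other's mean fields, together with the notion of mean-field Markov perfect equilibrium (MF-MPE). Their Theorem 4 assumes that the infinite-population game has an MF-MPE with Lipschitz values. It concludes that this profile is an $O(1/\sqrt N)$-approximate MF-MPE of the finite game, with a constant proportional to the Lipschitz constants. This leaves three questions. Can a better choice of profile improve the rate? Can the constant be bounded from the model? What remains if the hypothesis is dropped?

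| | wait | challenge |
|---|---|---|
| **claim** | $0,\ 0$ | $-1+\Pi_A,\ -1+\Pi_B$ |
| **fold** | $1,\ 0$ | $-2,\ 1$ |

*Fig. 1. Costs of team A (rows) and team B (columns).*

Fig. 1 shows the obstruction behind our answers. The terms $\Pi_A,\Pi_B\ge0$ are sanctions imposed by later equilibrium play, and they satisfy $\Pi_A+\Pi_B\le1$. The game has a pure equilibrium only if $\Pi_B=1$. Suppose that the mean field reached after a challenge can also be reached from another state, where the two roles are reversed. That state needs $\Pi_A=1$, and a Markov strategy cannot serve both. Constraints of this kind can be chained across the space of mean fields, and the horizon does not limit the length of the chain.

We obtain the following results.

- We construct games with two teams and three stages that satisfy the Lipschitz hypothesis with constant $O(2^\tau)$, and in which the best Markov profile has error $\Theta(\min\{1,2^\tau/\sqrt N\})$ for all $N\ge2$. Here $\tau$ is the running time of an arbitrary halting two-counter machine, and the implied constants are absolute (Theorem 1).
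- We deduce that, even under the hypothesis, no total computable function of the game bounds the population needed for a fixed accuracy. The hypothesis itself is undecidable (Corollary 1).
- Without the hypothesis, we characterize the sets of sizes $N\ge2$ at which a game can have an exact MF-MPE while having a constant error at all other sizes (Theorem 2).

These results concern Markov profiles with independent randomization, and the equilibrium condition is imposed at every mean field.

Sect. 2 discusses related work and Sect. 3 recalls the model. Sect. 4 turns systems of logical clauses into games. Sect. 5 states the lower bounds, and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Literature overview

Guan et al. (2023) study zero-sum games between two teams. They prove that the upper and lower values of the limit are Lipschitz and obtain an $O(1/\sqrt N)$ guarantee. They also observe that non-convexity can destroy equilibria, an effect that we use. Shao et al. (2024) obtain the same rate in discounted general-sum games, assuming Lipschitz policies and a small discount factor. Sanjari et al. (2024) and Lambrecht and Laurière (2026) prove existence results in models that allow randomization at the level of the team.

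The closest lower bound that we know is due to Yardim et al. (2024). They construct a classical mean-field game of horizon $H$ whose equilibrium policy is badly exploitable unless $N=\Omega(2^H)$. We borrow their idea of amplifying sampling noise by an expanding map. Their bound concerns one policy, and each amplification uses up time. Ours holds for all Markov profiles at horizon three, with the running time of a machine in place of $H$.

Several tools come from theoretical computer science. Ummels and Wojtczak (2011) use two-counter machines to prove that constrained equilibrium problems in infinite-horizon stochastic games are undecidable. The connection between halting and reachability under small perturbations appears in Asarin and Bouajjani (2001). Our consistency tests resemble those of two-prover proof systems (Fortnow et al. 1994). Theorem 2 uses the characterization of first-order spectra by Jones and Selman (1974). As in Gottesman and Irani (2013), the system in that theorem is fixed and its size is the only input.

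## 3 Model and problem formulation

### 3.1 Finite and infinite populations

We use the formulation with virtual players from Subramanian et al. (2023). There are $K$ teams and $T$ stages. Each team has $N\in\{2,3,\dots\}\cup\{\infty\}$ agents. Team $k$ has finite state and action spaces $\mathcal S^{(k)}$ and $\mathcal A^{(k)}$.

Let $\Delta_N(\mathcal S)$ be the set of empirical distributions of $N$ points of $\mathcal S$, and let $\Delta_\infty(\mathcal S)=\Delta(\mathcal S)$ be the simplex. The mean field $z=(z^{(k)})_k$ lies in $\mathcal Z_N=\prod_k\Delta_N(\mathcal S^{(k)})$. The data of the game are the kernels $P^{(k)}(s'\mid s,a,z)$ and the costs $c^{(k)}_t(s,a,z)$.

At each stage, team $k$ observes the past and present mean fields and chooses a *prescription* $\gamma^{(k)}:\mathcal S^{(k)}\to\Delta(\mathcal A^{(k)})$. It pays
$$\sum_{s,a}z^{(k)}(s)\,\gamma^{(k)}(a\mid s)\,c^{(k)}_t(s,a,z).$$
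For finite $N$, all agents draw their actions and next states independently. For $N=\infty$, the next mean field is $\bar q(z,\gamma)$, where
$$\bar q^{(k)}(z,\gamma)=\sum_{s,a}z^{(k)}(s)\,\gamma^{(k)}(a\mid s)\,P^{(k)}(\cdot\mid s,a,z).$$

### 3.2 Approximate equilibria

A profile $\psi$ is *Markov* if its prescriptions depend only on the stage and the current mean field. Let $V_t^{(k)}(z;\psi)$ be the expected cost of team $k$ from stage $t$ and mean field $z$. A Markov profile is an *$\varepsilon$-MF-MPE* if
$$V_t^{(k)}(z;\psi)\le V_t^{(k)}(z;\tilde\psi^{(k)},\psi^{(-k)})+\varepsilon$$
for all $k$, $t$, $z\in\mathcal Z_N$ and all strategies $\tilde\psi^{(k)}$. When $\varepsilon=0$ it is an *MF-MPE*. We study
$$\varepsilon_N^*=\inf\{\varepsilon:\text{ the game with $N$ agents per team has an $\varepsilon$-MF-MPE}\}.$$

Unless stated otherwise, Lipschitz constants refer to the $\ell_1$ norm, which is equivalent to the Kantorovich metric used by Subramanian et al. (2023). Their hypothesis is the following.

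**(L)** The game with $N=\infty$ has an MF-MPE whose value functions are Lipschitz on $\mathcal Z_\infty$.

We record their approximation theorem in the form that we need.

**Lemma 1.** *Let $\bar\psi$ be an MF-MPE for $N=\infty$, with values $\bar V$. Fix a finite $N$, and suppose that*
$$\bigl|\mathbb E[\bar V^{(k)}_{t+1}(Z_{t+1})\mid z,\gamma]-\bar V^{(k)}_{t+1}(\bar q(z,\gamma))\bigr|\le\omega$$
*for all $k$, $t<T$, $z\in\mathcal Z_N$ and $\gamma$. Then $\bar\psi$ is a $2(T-1)\omega$-MF-MPE for this $N$. Moreover,*
$$\mathbb E\|Z_{t+1}-\bar q(z,\gamma)\|_2\le\sqrt{K/N}. \tag{1}$$
*In particular, (L) implies $\varepsilon^*_N=O(1/\sqrt N)$.*

*Proof.* The stage costs of the two games agree. By backward induction, any strategy of team $k$ costs at least $\bar V_t^{(k)}-(T-t)\omega$ against $\bar\psi^{(-k)}$, while $\bar\psi^{(k)}$ costs at most $\bar V_t^{(k)}+(T-t)\omega$. For (1), $Z^{(k)}_{t+1}$ is an average of $N$ independent unit vectors and has mean $\bar q^{(k)}$. Its total variance is therefore at most $1/N$. ∎

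### 3.3 Salient features of the formulation

**Independent randomization.** A team cannot draw its prescription from a lottery. This is part of the original model, and our results depend on it. With such lotteries, backward induction and the theorem of Glicksberg (1952) give an exact equilibrium for every finite $N$.

**Perfection.** The error is a supremum over mean fields, as in the dynamic program that defines MF-MPE. Our games have uniform initial distributions, so for finite $N$ every initial mean field is possible. The lower bounds use only these mean fields and those that a single deviation can reach from them. We make no claim about the error averaged over the initial distribution.

**Finite descriptions.** A game is *elementary* if its data are built from rational constants and the coordinates of $z$ using $+$, $\times$, $\min$ and $\max$. All statements about algorithms refer to this description.

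## 4 Games that encode clause systems

### 4.1 Road map of the construction

A mean field of team 1 describes a tuple of subsets of its agents, up to relabeling. We write clauses about such tuples. The mean field of team 2 selects a test, which is played at stage 1 as a version of Fig. 1. In a clause test, team 1 has to assert one literal of a clause. The other tests prevent it from asserting contradictory literals, or a statistical fact that $N$ samples cannot detect. At stage 2 the teams decide which of them is sanctioned, and at stage 3 the sanction is paid. All costs are multiplied by a *stake* $y\in[0,1]$ that is part of the mean field. Varying the stake lets a single game give the lower bound for every $N$.

### 4.2 Clause systems

Let $\Omega$ be $\{1,\dots,N\}$ with the uniform probability, or $[0,1]$ with Lebesgue measure if $N=\infty$. Write $|X|$ for the measure of $X\subseteq\Omega$.

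Fix $n$ and let $\Sigma=\{0,1\}^n$. Subsets $X_1,\dots,X_n$ give each agent a membership vector $s\in\Sigma$. The distribution $u\in\Delta_N(\Sigma)$ of this vector is their *diagram*. A *term* is a Boolean combination of $X_1,\dots,X_n$, possibly $\emptyset$ or $\Omega$.

A *relational literal* has the form $R(Y_1,\dots,Y_d)$ or $\neg R(Y_1,\dots,Y_d)$, where $R$ is a predicate symbol and the $Y_j$ are terms. The terms define a map $A:\Sigma\to\{0,1\}^d$. An *interpretation* assigns to $R$ a subset of $\Delta_N(\{0,1\}^d)$. The positive literal *holds* at $u$ if the image distribution $Au$ belongs to this subset, and the negative literal holds otherwise.

A *statistical literal* gives each agent a *true coin* and a *null coin*. There are two kinds.

- $[\phi\ne0]$, where $\phi:\Delta(\Sigma)\to[-2,2]$ is affine with rational coefficients. The true coin shows 1 with probability $\frac12+\frac14y\phi(u)$, and the null coin is fair. The literal *holds* at $u$ if $N=\infty$ and $\phi(u)\ne0$.
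- $\mathrm{Two}(Y)$, where $Y$ is a term. The true coin is fair for agents in $Y$ and shows 0 for the others. The null coin always shows 0. The literal *holds* if $Y$ contains at least two agents, or has positive measure when $N=\infty$.

For finite $N$, a statistical literal is *detectable* at $(u,y)$ if the law of the $N$ independent true coins and the law of the $N$ independent null coins are at total variation distance greater than $1/2$.

**Lemma 2.** *The literal $[\phi\neq0]$ is not detectable if $y|\phi(u)|\le\sqrt{2/N}$. The literal $\mathrm{Two}(Y)$ is not detectable if $Y$ is a singleton.*

*Proof.* In the first case, the relative entropy per coin is at most the $\chi^2$ divergence, which is $(y\phi)^2/4$. Pinsker's inequality bounds the distance by $\sqrt{N(y\phi)^2/8}\le1/2$. In the second case the distance equals $1/2$. ∎

A *clause* is a nonempty finite disjunction of literals. A *clause system* is a finite list of clauses, none of which contains the same predicate both positively and negatively. Literals in different clauses are regarded as distinct, and $\Lambda$ denotes the set of all of them. We use three notions of solution.

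- A *model* is an interpretation under which every clause has, at every $u$, a literal that holds.
- For $N=\infty$ and a system without $\mathrm{Two}$, a model has *margin* $r>0$ if every clause has, at every $u$, a literal that holds with margin $r$. A relational literal does so if it holds at all diagrams within distance $r$ of $u$. The literal $[\phi\ne0]$ does so if $|\phi(u)|\ge r$.
- For finite $N$, a *$y$-weak model* is an interpretation under which every clause has, at every $u$, either a relational literal that holds or a statistical literal that is detectable at $(u,y)$.

### 4.3 The game of a clause system

The game has $K=2$ and $T=3$.

#### 4.3.1 Tests

Each test has a *claimant* and a set of *admissible* literals for each team. The team that is not the claimant is the *challenger*. The set $\Theta$ of tests is as follows.

| Test | Claimant | Admissible for team 1 | Admissible for team 2 |
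|---|---|---|---|
| Clause test of a clause $C$ | team 1 | $C$ | $\Lambda$ |
| Audit of a statistical literal $\ell\in C$ | team 2 | $C$ | $\{\ell\}$ |
| Link of $\ell\in C$ and $\ell'\in C'$ | team 2 | $C\cup C'$ | $\{\ell,\ell'\}$ |

There is a link whenever $\ell$ is a positive and $\ell'$ a negative literal of the same predicate, and their maps $A,A'$ satisfy $As=A's'$ for some pair $(s,s')$. We fix one such pair as the default of the link. Note that $C\neq C'$.

#### 4.3.2 State and action spaces

The *labels* are $\bar\Lambda=\Lambda\cup\{\mathsf w,\mathsf f,\mathsf p\}$, where the extra labels stand for wait, fold and punish. Both teams have action space $\bar\Lambda$.

A state of team 1 is a tuple $(\lambda,s,s',\xi)\in\bar\Lambda\times\Sigma\times\Sigma\times\{0,1\}$. It consists of a label, two data vectors and a coin. A state of team 2 is an element of $\bar\Lambda\cup\Theta$ together with a binary mark that never changes. An agent whose state is a test counts as having label $\mathsf w$.

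Given a mean field $z$, let $y$ be the marked fraction of team 2, and let $\beta_\theta$ be the fraction of team 2 at test $\theta$. Let $m^{(k)}_\lambda$ be the fraction of team $k$ with label $\lambda$. Define
$$\kappa=\min_k\sum_{\ell\in\Lambda}m^{(k)}_\ell,\qquad \eta_\theta=\min\{1,(4\beta_\theta-2)^+\},\qquad \zeta_\theta=(4\beta_\theta-3)^+ .$$
At most one $\eta_\theta$ is nonzero.

#### 4.3.3 System dynamics

An agent that plays $\mathsf p$ gets label $\mathsf p$ with probability $\kappa$, and label $\mathsf w$ otherwise.

An agent that plays $a\ne\mathsf p$ undergoes test $\theta$ with probability $\eta_\theta$, and gets label $\mathsf w$ with the remaining probability. Under test $\theta$, it gets label $a$ if $a$ is admissible for its team or $a=\mathsf f$. Otherwise it gets label $\mathsf w$.

The next state of an agent of team 2 is its new label and its mark. An agent of team 1 with new label $\lambda\notin\Lambda$ moves to $(\lambda,0,0,0)$. If its new label is a literal $\lambda\in\Lambda$, it moves as follows.

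- *Clause test.* Let $u$ be the distribution of $s$ in team 1. The agent moves to $(\lambda,s,0,\xi)$. Here $\xi$ is its true coin for $\lambda$ at $(u,y)$ if $\lambda$ is statistical, and $\xi=0$ otherwise.
- *Audit of $\ell$.* The rule is that of the clause test, except that label $\ell$ uses the null coin.
- *Link.* Every pair $(s,s')$ with $As\ne A's'$ is first replaced by the default pair. Let $u$ and $u'$ be the resulting distributions of $s$ and $s'$, so that $Au=A'u'$. Labels in $C$ follow the rule of the clause test with $(s,u)$. Labels in $C'$ follow it with $(s',u')$ in place of $(s,u)$.

#### 4.3.4 Cost functions

Set $M=3000$, $g^{(1)}=1$ and $g^{(2)}=3/4$. Define $h^{(k)}(\lambda,\lambda')$ by the following table.

| | $\lambda'\in\Lambda$ | $\lambda'\in\{\mathsf w,\mathsf p\}$ | $\lambda'=\mathsf f$ |
|---|---|---|---|
| $\lambda\in\Lambda$ | $-g^{(k)}\mathbf 1\{\lambda=\lambda'\}$ | $0$ | $1$ |
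| $\lambda\in\{\mathsf w,\mathsf p\}$ | $0$ | $0$ | $0$ |
| $\lambda=\mathsf f$ | $-2$ | $1$ | $0$ |

An agent of team $k$ with label $\lambda$ pays $y$ times the following amounts.

- *Stage 1.* For each test $\theta$ in which $k$ is the claimant, it pays a price $3\zeta_\theta$ if its action is neither admissible nor $\mathsf f$. For each test $\theta$ in which $k$ is the challenger, it pays a price $3\eta_\theta$ if its action is $\mathsf f$.
- *Stage 2.* It pays $\sum_{\lambda'}h^{(k)}(\lambda,\lambda')m^{(-k)}_{\lambda'}+M(1-m^{(k)}_\lambda)$.
- *Stage 3.* It pays $m^{(-k)}_{\mathsf p}(1+\mathbf 1\{\lambda=\mathsf p\})$.

The game is elementary. Its costs are bounded by an absolute constant, and its costs and kernels are Lipschitz in $z$ with an absolute constant.

Fix a Markov profile and a mean field $z$ at stage 2. Let $F^{(k)}\in[0,\kappa]$ be the expected fraction of team $k$ with label $\mathsf p$ at stage 3. Since the teams move independently,
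$$V_2^{(k)}(z)=y\Bigl[\sum_{\lambda,\lambda'}m^{(k)}_\lambda m^{(-k)}_{\lambda'}h^{(k)}(\lambda,\lambda')+M\bigl(1-\|m^{(k)}\|_2^2\bigr)+\Pi^{(k)}(z)\Bigr], \tag{2}$$
where $\Pi^{(k)}=F^{(-k)}(1+F^{(k)})$ is the *sanction* on team $k$.

### 4.4 Relationship between models and equilibria

**Proposition 1.** *If the clause system has a model for some $N\le\infty$, then the game has an MF-MPE for that $N$. If $N=\infty$ and the model has margin $r\in(0,1]$, then this MF-MPE can be chosen so that its values are $(C_n/r)$-Lipschitz and it is a $C_n/(r\sqrt{N'})$-MF-MPE for every finite size $N'$. The constant $C_n$ depends only on $n$.*

See Appendix A.

**Proposition 2.** *Let $2\le N<\infty$ and $y\in\{1/N,2/N,\dots,1\}$. If the game has a $(y/100)$-MF-MPE for this $N$, then the clause system has a $y$-weak model.*

See Appendix B.

## 5 Limits of the mean-field approximation

### 5.1 Games that satisfy the Lipschitz hypothesis

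A two-counter machine has a halting state $0$ and finitely many instructions, numbered from $1$. An instruction either increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. The machine starts at instruction 1 with both counters at zero. Its running time $\tau\le\infty$ is the number of instructions executed. Whether $\tau<\infty$ is undecidable (Minsky 1967).

**Theorem 1.** *There is an absolute constant $C$ with the following property. From any two-counter machine one can compute an elementary game with $K=2$ and $T=3$, whose data are bounded by $C$ and $C$-Lipschitz, and whose numbers of states and actions are linear in the number of instructions, such that:*

1. *The infinite-population game has an MF-MPE. If $\tau<\infty$, it has one with $C2^\tau$-Lipschitz values.*
2. *For every finite $N\ge2$,*
$$\frac1{200}\min\Bigl\{1,\frac{2^\tau}{\sqrt N}\Bigr\}\ \le\ \varepsilon_N^*\ \le\ C\min\Bigl\{1,\frac{2^\tau}{\sqrt N}\Bigr\},$$
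*where the minimum is $1$ if $\tau=\infty$.*

See Appendix C.

**Corollary 1.** *Consider elementary games with $K=2$ and $T=3$.*

1. *There is no total computable function $N_0$ such that every game $G$ satisfying (L) has $\varepsilon_N^*<1/200$ for some $2\le N\le N_0(G)$.*
2. *It is undecidable whether (L) holds, even among games whose infinite-population limit has an MF-MPE.*

*Proof.* Let $G$ be the game of a machine. If the machine halts, then (L) holds and $\varepsilon^*_N\ge1/200$ for $2\le N\le4^\tau$. A function as in part 1 would give $4^\tau<N_0(G)$, and this would decide halting. If the machine does not halt, then $\varepsilon^*_N$ does not tend to zero, so (L) fails by Lemma 1. Thus (L) holds exactly when the machine halts. ∎

**Remark 1.** For $\mathcal L$-Lipschitz values, Subramanian et al. (2023) bound the error by a multiple of $\mathcal L/\sqrt N$. Theorem 1 shows that both the exponent of $N$ and the linear dependence on $\mathcal L$ are optimal. The lower bound covers every Markov profile of the finite game. It therefore also applies to Markov profiles obtained by sampling or by a Gaussian approximation, as suggested in their Remarks 2 and 3.

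**Remark 2.** Neither the number of teams nor the horizon can be reduced. If $K=1$, an optimal Markov strategy exists and $\varepsilon_N^*=0$. If $T\le2$, the only value function that enters Lemma 1 is $\sum_s z^{(k)}(s)\min_a c_T^{(k)}(s,a,z)$. Its Lipschitz constant is bounded directly by the data.

### 5.2 Games without the Lipschitz hypothesis

A machine that never halts gives a game whose limit has an MF-MPE although $\varepsilon_N^*\ge1/200$ for every $N\ge 2$. The dependence on $N$ can also be very irregular. A set of integers belongs to NE if a nondeterministic Turing machine accepts exactly its members $N$ in time $N^{O(1)}$. The class E is the deterministic analogue.

**Theorem 2.** *For a set $\mathcal I\subseteq\{2,3,\dots\}$, the following are equivalent.*

1. *$\mathcal I\in\mathrm{NE}$.*
2. *Some elementary game with $K=2$ and $T=3$ has an MF-MPE for every $N\in\mathcal I\cup\{\infty\}$, and has no $\frac1{100}$-MF-MPE for any other $N\ge2$.*
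3. *For some elementary game and some $\varepsilon>0$, we have $\varepsilon_N^*=0$ for $N\in\mathcal I$ and $\varepsilon_N^*\ge\varepsilon$ for every other finite $N\ge2$.*

See Appendix D.

**Remark 3.** For example, there is a game whose limit has an MF-MPE and whose finite version has a $\frac1{100}$-MF-MPE exactly when $N\ge2$ is prime. By padding, NE contains NEXP-complete sets. Hence there is a fixed game for which distinguishing $\varepsilon_N^*=0$ from $\varepsilon_N^*\ge1/100$ is NEXP-complete when $N$ is given in binary. Although $|\mathcal Z_N|$ is polynomial in $N$, this distinction cannot be made in time polynomial in $N$ for every fixed game unless $\mathrm E=\mathrm{NE}$.

## 6 Conclusion

For general-sum games among independently randomizing teams, the error bound $\mathcal L/\sqrt N$ for approximate MF-MPE is optimal over all Markov profiles. Already with two teams and three stages, the constant $\mathcal L$ has no computable bound in terms of the model, and its finiteness is undecidable. An effective guarantee therefore needs further structure, such as zero-sum costs, or a different solution concept. Our lower bounds do not apply to profiles with memory, to teams with shared randomness, or to errors averaged over the initial distribution.

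## Appendix A Proof of Proposition 1

**Acceptance functions.** For $\ell\in\Lambda$, let $v_\ell(s)$ be the fraction of team 1 with label $\ell$ and first data vector $s$. Let $\sigma_\ell$ be the fraction with label $\ell$ and coin 1, minus the fraction with label $\ell$ and coin 0. Define $\alpha_\ell(z)$ to be the indicator of the following event:

- for relational $\ell$, the vector $v_\ell$ is a diagram at which $\ell$ holds;
- for $[\phi\ne0]$, we have $\sigma_\ell\ne0$;
- for $\mathrm{Two}(Y)$, a positive fraction of team 1 has label $\ell$ and coin 1.

If the model has margin $r$, we use continuous versions instead. For relational $\ell$, let $U_\ell$ be the set of diagrams at which $\ell$ holds with margin $r$, and put
$$\alpha_\ell=\bigl(1-2\operatorname{dist}(v_\ell,U_\ell)/r\bigr)^+,$$
with $\alpha_\ell=0$ if $U_\ell$ is empty. For $[\phi\neq0]$, put $\alpha_\ell=\min\{1,2|\sigma_\ell|/(ry)\}$, with $\alpha_\ell=0$ if $y=0$.

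**Stages 2 and 3.** Actions at stage 3 have no effect. Let
$$\chi(z)=\sum_{\ell\in\Lambda}m^{(1)}_\ell m^{(2)}_\ell(2\alpha_\ell-1).$$
Then $|\chi|\le\kappa$. At stage 2, the teams mix the actions $\mathsf p$ and $\mathsf w$ so that $F^{(1)}=\chi^+$ and $F^{(2)}=\chi^-$. Team $k$ influences (2) only through the nonnegative term $yF^{(1)}F^{(2)}$, which is zero. So this is an equilibrium at every $z$, with $\Pi^{(1)}=\chi^-$ and $\Pi^{(2)}=\chi^+$.

**Stage 1.** If $y=0$, all costs vanish. Assume $y>0$. Against a team that plays $\mathsf w$, every prescription has nonnegative total cost, because $h^{(k)}(\cdot,\mathsf w)\ge0$. If $\beta_\theta\le3/4$ for all $\theta$, let both teams play $\mathsf w$. Both pay zero, so this is an equilibrium.

Otherwise $\beta_\theta>3/4$ for exactly one $\theta$, and $\eta_\theta=1$. The challenger plays $\mathsf w$. All agents of the claimant play one admissible literal $\ell$, chosen below. Both teams pay zero, so the claimant cannot gain by deviating.

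Suppose that the challenger $k$ deviates, and let $\bar m$ be its expected label distribution at stage 2. Its cost divided by $y$ is at least
$$(3-2)\,\bar m_{\mathsf f}-g^{(k)}\bar m_\ell+\mathbb E\,\Pi^{(k)}(Z_2).$$
It suffices to show that $\mathbb E\,\Pi^{(k)}\ge g^{(k)}\bar m_\ell$. At stage 2 we have $\chi=m^{(k)}_\ell(2\alpha_\ell-1)$.

*Clause test.* Team 1 chooses a literal $\ell$ that holds at $u$, with margin $r$ if the model has one. We claim that $\alpha_\ell=1$ with probability at least $3/4$. For a relational literal, $v_\ell=u$. For $[\phi\neq0]$, we have $N=\infty$ and $\sigma_\ell=y\phi(u)/2$. For $\mathrm{Two}(Y)$, at least two fair coins are tossed, or a positive mass of them when $N=\infty$. The claim follows in each case. The stake is constant, so $\alpha_\ell$ depends only on the move of team 1. Independence gives $\mathbb E\,\Pi^{(2)}\ge\frac34\bar m_\ell$.

*Audit.* Team 2 plays the audited literal $\ell$. Agents of team 1 with label $\ell$ toss the null coin. For $\mathrm{Two}(Y)$ this gives $\alpha_\ell=0$ under every prescription. For $[\phi\ne0]$ and $N=\infty$ it gives $\sigma_\ell=0$, so again $\alpha_\ell=0$. For $[\phi\ne0]$ and finite $N$, the literal never holds and is never chosen in a clause test, so in that case we take $\alpha_\ell\equiv0$ in the definition of $\chi$. In all cases $\mathbb E\,\Pi^{(1)}=\bar m_\ell$.

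*Link.* Since $Au=A'u'$, one of the two linked literals fails at its diagram. Team 2 plays that one. Call it $\ell$, and call its diagram $u$. Whatever team 1 does, $v_\ell\le u$ coordinatewise. Thus $v_\ell$ is a probability vector only if it equals $u$, and the indicator version of $\alpha_\ell$ is zero. For the continuous version, take $\tilde u\in U_\ell$. Then
$$\|u-v_\ell\|_1=1-\|v_\ell\|_1\le\|\tilde u-v_\ell\|_1,$$
so $r\le\|\tilde u-u\|_1\le2\|\tilde u-v_\ell\|_1$. Again $\alpha_\ell=0$, and $\mathbb E\,\Pi^{(1)}=\bar m_\ell$.

We have constructed an MF-MPE with $V_1^{(k)}\equiv0$.

**Regularity.** Suppose that the model has margin $r$. Write $\beta=\sum_\theta\beta_\theta$, and use the metric
$$d(z,\tilde z)=\|z-\tilde z\|_2+|y-\tilde y|+|\beta-\tilde\beta|\le3\|z-\tilde z\|_1 .$$
Apart from the test states, each label is carried by at most $2^{2n+1}$ states of a team. Therefore $m^{(k)}$ (in $\ell_2$), $v_\ell$ (in $\ell_1$) and $\sigma_\ell$ are $O_n(1)$-Lipschitz for $d$. The same then holds for $V_3^{(k)}$.

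The double sum in (2) is $-g^{(k)}\sum_{\ell\in\Lambda} m_\ell^{(1)}m_\ell^{(2)}$ plus a fixed polynomial in the fractions with labels $\mathsf w,\mathsf f,\mathsf p$. So the first two terms of (2) are $O_n(1)$-Lipschitz.

Each $y\alpha_\ell$ is $O_n(1/r)$-Lipschitz; for $[\phi\ne0]$ it equals $\min\{y,2|\sigma_\ell|/r\}$. By the Cauchy–Schwarz inequality, the change in $y\chi$ between two mean fields is at most the sum of the $\ell_2$ changes in $m^{(1)}$ and $m^{(2)}$, plus the largest change in $2y\alpha_\ell-y$. Hence $V_2^{(k)}$ is $O_n(1/r)$-Lipschitz for $d$.

Finally, in the game with $N'$ agents per team, $Z_{t+1}$ and $\bar q(z,\gamma)$ have the same stake and both have $\beta=0$. By (1), their expected $d$-distance is at most $\sqrt{2/N'}$. Lemma 1 completes the proof. ∎

## Appendix B Proof of Proposition 2

Fix a $(y/100)$-MF-MPE. We consider only mean fields with stake $y$, and divide all costs by $y$. No deviation then gains more than $\varepsilon=1/100$. Put $\delta=12/M=1/250$.

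At stage 2, either team can save $F^{(1)}F^{(2)}$ by playing $\mathsf w$. So $F^{(1)}F^{(2)}\le\varepsilon$. Since $F^{(1)}+F^{(2)}\le1+F^{(1)}F^{(2)}$, we obtain
$$0\le\Pi^{(k)}\le\min\{2\kappa,1+\varepsilon\},\qquad \Pi^{(1)}+\Pi^{(2)}\le1+3\varepsilon. \tag{3}$$

A *test position* is a mean field at stage 1 in which all agents of team 2 are at the same test $\theta$. There $\eta_\theta=\zeta_\theta=1$ and $\kappa=0$. An action that is neither admissible nor $\mathsf f$ has the same effect and price as $\mathsf w$, so we identify it with $\mathsf w$. The new label of each agent is then its action.

Let $e^{(k)}(\lambda,\lambda')\in[-2,4]$ be the price of $\lambda$ plus $h^{(k)}(\lambda,\lambda')$. For a prescription of team $k$ at stage 1, put
$$\bar m^{(k)}=\mathbb E\,m^{(k)}(Z_2),\qquad D^{(k)}=\mathbb E\bigl[1-\|m^{(k)}(Z_2)\|_2^2\bigr].$$
If the given profile is followed from stage 2, the total cost of team $k$ is
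$$J^{(k)}=\sum_{\lambda,\lambda'}\bar m^{(k)}_\lambda\bar m^{(-k)}_{\lambda'}e^{(k)}(\lambda,\lambda')+MD^{(k)}+\mathbb E\,\Pi^{(k)}(Z_2). \tag{4}$$
Call a prescription *$\ell$-concentrated* if $\bar m_\ell\ge1-\delta$ and $MD\le5\delta+\varepsilon$. We first establish three lemmas.

**Lemma 3.** *Every prescription satisfies $1-\max_\lambda\bar m_\lambda\le3D$.*

*Proof.* Let $\lambda_1,\dots,\lambda_N$ be the independent labels of the agents, and let $\lambda_i'$ be an independent copy of $\lambda_i$. Then $D=N^{-2}\sum_{i\ne j}\mathbb P(\lambda_i\ne\lambda_j)$ and
$$1-\|\bar m\|_2^2=D+N^{-2}\sum_i\mathbb P(\lambda_i\ne\lambda_i').$$
For any $j\ne i$ we have $\mathbb P(\lambda_i\ne\lambda'_i)\le2\,\mathbb P(\lambda_i\ne\lambda_j)$. Since $N\ge2$, the last term is at most $2D$. Finally, $\|\bar m\|_2^2\le\max_\lambda\bar m_\lambda$. ∎

**Lemma 4.** *At every test position, the claimant's prescription is $\ell$-concentrated for some admissible $\ell$. If the challenger $k$ switches to an $\ell$-concentrated prescription, then after the switch*
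$$\mathbb E\,\Pi^{(k)}(Z_2)\ge g^{(k)}-17\delta-2\varepsilon .$$

*Proof.* By (3), a team that uses no label in $\Lambda$ is not sanctioned. So the claimant can secure a cost of at most 1 by playing $\mathsf f$, and the challenger can secure 0 by playing $\mathsf w$. By (4), $MD^{(k)}\le3+\varepsilon\le4$ for both teams. By Lemma 3, each team has a dominant label, of expected mass at least $1-\delta$.

Let $a$ be the dominant label of the claimant and $b$ that of the challenger. Unless $a\in\Lambda$ and $b=\mathsf w$, one of the following cases applies.

| Case | Team | All its agents switch to | $e$ before | $e$ after |
|---|---|---|---|---|
| $b=\mathsf f$ | challenger | $\mathsf w$ | $\ge1$ | $0$ |
| $a=\mathsf w$ | claimant | $\mathsf f$ | $3$ | $\le1$ |
| $a,b\in\Lambda$ | claimant | $\mathsf f$ | $\ge-1$ | $-2$ |
| $a=\mathsf f,\ b\in\Lambda$ | challenger | $\mathsf w$ | $1$ | $0$ |
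| $a=\mathsf f,\ b=\mathsf w$ | claimant | an admissible literal | $1$ | $0$ |

The cost before the switch is at least the tabulated value minus $12\delta$. The cost after it is at most the tabulated value plus $6\delta$, plus the expected sanction. By (3), this sanction is zero in the first four cases and at most $2\delta$ in the last. The switch therefore gains at least $1-20\delta>\varepsilon$, a contradiction. Hence $a=\ell\in\Lambda$ and $b=\mathsf w$.

Since $e(\cdot,\mathsf w)\ge0$, the claimant's cost is at least $MD-2\delta$. If all its agents played $\ell$, its cost would be at most $\delta+2\delta$. Thus $MD\le5\delta+\varepsilon$, which proves the first assertion.

The challenger has $e(\mathsf w,\cdot)=0$, so its cost is at least $-2\delta$. After a switch to an $\ell$-concentrated prescription, its cost is at most
$$(-g^{(k)}+10\delta)+(5\delta+\varepsilon)+\mathbb E\,\Pi^{(k)}(Z_2).$$
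This must be at least $-2\delta-\varepsilon$, which proves the second assertion. ∎

Given a clause $C$ and a diagram $u$, consider the position of the clause test of $C$ in which the agents of team 1 have states $(\mathsf w,s,0,0)$, with $s$ distributed as $u$. We say that the literal $\ell\in C$ given by Lemma 4 is *asserted at $u$*.

**Lemma 5.** *Let $\ell$ be asserted at $u$, and let $\mu$ be the resulting law of $Z_2^{(1)}$. Consider a test position at which team 2 is the claimant and its prescription is $\ell$-concentrated. If an $\ell$-concentrated prescription of team 1 produces the law $\mu'$ there, then $d_{\rm TV}(\mu,\mu')>1/2$.*

*Proof.* Let $\nu$ be the law of $Z_2^{(2)}$ at the second position. In a clause test every literal is admissible for team 2. So team 2 can produce $\nu$ there as well, by using the same label probabilities for each mark. Applying Lemma 4 at both positions gives
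$$\mathbb E_{\mu\otimes\nu}\Pi^{(2)}+\mathbb E_{\mu'\otimes\nu}\Pi^{(1)}\ge\tfrac74-34\delta-4\varepsilon=1.574 .$$
The profile is Markov, so the functions $\Pi^{(k)}$ are the same after both positions. If $d_{\rm TV}(\mu,\mu')\le1/2$, then (3) bounds the left side by $1+3\varepsilon+(1+\varepsilon)/2=1.535$. This is a contradiction. ∎

We now prove the proposition. Suppose that a statistical literal $\ell$ is asserted at $u$. Consider the audit of $\ell$ with the same mean field of team 1. By Lemma 4, the prescription of team 2 there is $\ell$-concentrated. Let team 1 use its prescription from the clause test. The two transitions of team 1 differ only in the coins used under label $\ell$, and these may be drawn for all agents in advance. So $d_{\rm TV}(\mu,\mu')$ is at most the distance between the true and the null coins. By Lemma 5, $\ell$ is detectable at $(u,y)$.

Next, suppose that a positive literal $\ell$ is asserted at $u$, that a negative literal $\ell'$ of the same predicate is asserted at $u'$, and that $Au=A'u'$. Match the $N$ vectors of $u$ with those of $u'$ so that every matched pair satisfies $As=A's'$. Give these pairs to team 1 at a position of the link of $\ell$ and $\ell'$. By Lemma 4, team 2 concentrates on one of the two literals. Team 1 can reproduce the law from that literal's clause test exactly, by applying the same prescription to $s$ or to $s'$. This contradicts Lemma 5.

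Interpret each predicate as the set of all $Au$ such that one of its positive literals, with map $A$, is asserted at $u$. By the previous paragraph, every asserted relational literal holds. This interpretation is a $y$-weak model. ∎

## Appendix C Proof of Theorem 1

**The clause system.** We may assume that no instruction jumps to itself, since alternating between two copies of the program does not change $\tau$. Take $n=6$ and write
$$x=(|X_1|,|X_2|,|X_3|),\qquad x'=(|X_4|,|X_5|,|X_6|).$$
The coordinates $x_1,x_2$ represent the counters, with the value $c$ encoded as $2^{-c}$. The coordinate $x_3$ doubles at every step. There is a ternary predicate $R_i$ for each instruction $i$ and for the halting state.

Each branch $i\to i'$ of an instruction has multipliers $(d_1,d_2,d_3)$. We set $d_3=2$. For $b\in\{1,2\}$, the multiplier $d_b$ is $\frac12$, $2$ or $1$ according as the branch increments counter $b$, decrements it, or leaves it unchanged. The clauses are
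$$R_1(\Omega,\Omega,X_3)\ \vee\ [x_3\ne0], \tag{5}$$
$$\neg R_i(X_1,X_2,X_3)\ \vee\ R_{i'}(X_4,X_5,X_6)\ \vee\ \bigvee_{b=1}^3[x'_b-d_bx_b\ne0]\quad\text{for each branch}, \tag{6}$$
$$\neg R_i(X_1,X_2,\Omega)\quad\text{for each }i. \tag{7}$$
If the branch is the one taken when counter $b$ is zero, we add the literal $[1-x_b\ne0]$ to (6).

Each predicate has at most three negative occurrences. So the numbers of literals and tests are linear in the number of instructions, and the same holds for the states and actions of the game.

Let $i_j$ be the instruction or halting state reached after $j$ steps, and let $c_1(j),c_2(j)$ be the counter values at that moment.

**The limit game and the upper bound.** Suppose that $\tau<\infty$. For $0\le j\le\tau$, put
$$x^j=(2^{-c_1(j)},2^{-c_2(j)},0),\qquad r=2^{-\tau}/20,\qquad \rho_j=(6\cdot2^j-4)r .$$
Then $\rho_0=2r$, $\rho_{j+1}=2\rho_j+4r$ and $\rho_j+2r<1/2$. Let $R_i$ hold of a triple of sets if their vector of measures is within $\rho_j$ of $x^j$, in the maximum norm, for some $j$ with $i_j=i$. We check that this is a model with margin $r$, using that the measure of a term is 1-Lipschitz in the diagram.

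In (5), either $x_3\ge r$, or the relational literal holds with margin $r$ because $\rho_0=2r$. Clause (7) holds at every diagram because $\rho_j<1$.

For (6), suppose that neither the first literal nor any statistical literal holds with margin $r$. Then $\|x-x^j\|_\infty\le\rho_j+r$ for some $j<\tau$ with $i_j=i$, and every form in the clause has absolute value at most $r$. The branch must be the one that the machine takes at that step:

- For a zero branch, $x_b\ge1-r$. Hence $x^j_b\ge1-2r-\rho_j>1/2$, and the counter is zero.
- For a decrement branch, $x_b\le(1+r)/2$. Hence $x_b^j<1$, and the counter is positive.

So $x^{j+1}_b=d_bx^j_b$ for all $b$, and
$$\|x'-x^{j+1}\|_\infty\le2(\rho_j+r)+r=\rho_{j+1}-r .$$
The second literal therefore holds with margin $r$.

Proposition 1 now gives an MF-MPE of the limit with $O(2^\tau)$-Lipschitz values, and $\varepsilon_N^*=O(2^\tau/\sqrt N)$. If $\tau=\infty$, the same argument with $r=\rho_j=0$, and with "holds" in place of "holds with margin $r$", gives a model. The limit again has an MF-MPE. In both cases $\varepsilon_N^*=O(1)$, because the costs are bounded.

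**The lower bound.** Fix a finite $N\ge2$ and a finite integer $J\le\tau$. Let $y$ be the largest multiple of $1/N$ that is at most $\min\{1,2^J\sqrt{2/N}\}$. This minimum is at least $1/N$, so
$$y\ge\tfrac12\min\{1,2^J/\sqrt N\}.$$

Suppose that a $y$-weak model exists. For $0\le j\le J$, let $\mathbf X^j$ be the triple of initial segments of $\{1,\dots,N\}$ whose measures are
$$2^{-c_1(j)},\qquad 2^{-c_2(j)},\qquad 2^{j-J},$$
each rounded down to a multiple of $1/N$.

Since $y2^{-J}\le\sqrt{2/N}$, Lemma 2 shows that the statistical literal of (5) is not detectable at $\mathbf X^0$. Hence $R_1(\mathbf X^0)$ holds.

Now apply (6) to $(\mathbf X^j,\mathbf X^{j+1})$, for the branch that the machine takes. All its forms vanish before rounding. After rounding they have absolute value at most $2/N\le\sqrt{2/N}$, so none of its statistical literals is detectable. By induction, $R_{i_j}(\mathbf X^j)$ holds for all $j\le J$. The third set of $\mathbf X^J$ is $\Omega$, which contradicts (7).

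By Proposition 2, $\varepsilon_N^*\ge y/100$. The bound follows by taking $J=\tau$ if $\tau<\infty$, and any $J$ with $2^J\ge\sqrt N$ otherwise. ∎

## Appendix D Proof of Theorem 2

Statement 2 clearly implies statement 3.

**Statement 1 implies statement 2.** We use the theorem of Jones and Selman (1974): a set of positive integers belongs to NE if and only if it is the set of sizes of the finite models of a first-order sentence with relation symbols and equality. Choose a sentence $\Phi$ whose finite models have exactly the sizes $N+1$ with $N\in\mathcal I$.

We may assume that $\Phi$ is a conjunction of universally quantified clauses and sentences of the form $\forall\mathbf x\,\exists v\,W(\mathbf x,v)$, where $W$ is a relation symbol. To see this, push all negations to the atoms and introduce a relation symbol for each subformula. Require each symbol to imply the corresponding combination of the symbols of its immediate subformulas, and assert the symbol of the whole sentence. A requirement $Q(\mathbf x)\to\exists v\,Q'(\mathbf x,v)$ is expressed by $\forall\mathbf x\exists v\,W(\mathbf x,v)$ and $W(\mathbf x,v)\wedge Q(\mathbf x)\to Q'(\mathbf x,v)$. These steps do not change the sizes of the models.

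Introduce predicates $\mathrm{Null}$ and $\mathrm{Eq}$, a predicate $B_W$ for each $W$, and a new set variable $E$. Reading implications as disjunctions, take the following clauses.

- **(a)** $\neg\mathrm{Null}(\Omega)$, and $\mathrm{Null}(X)\wedge\mathrm{Null}(Y)\to\mathrm{Null}(X\cup Y)$.
- **(b)** $\mathrm{Eq}(X,X)$, $\ \mathrm{Eq}(X\cap Y,Y)\to\mathrm{Null}(Y\setminus X)$, and $\mathrm{Eq}(Y,X\cap Y)\to\mathrm{Null}(Y\setminus X)$.
- **(c)** The universal clauses of $\Phi$, with set variables in place of individual variables and $\mathrm{Eq}$ in place of equality.
- **(d)** For each $W$, the three clauses
$$B_W(\mathbf X,\emptyset)\vee W(\mathbf X,\emptyset),\qquad \neg B_W(\mathbf X,\Omega),$$
$$B_W(\mathbf X,Y)\to B_W(\mathbf X,Y\cup E)\vee W(\mathbf X,Y\cup E).$$

Add the *guard* $\mathrm{Null}(E)\vee\mathrm{Two}(E)$ to every clause in (b), (c) and (d).

Some of these clauses contain a predicate with both signs. To obtain a clause system, give each predicate $R$ a twin $R'$, use the twin in all the negative literals above, and add the clauses $R(\mathbf X)\to R'(\mathbf X)$ and $R'(\mathbf X)\to R(\mathbf X)$. These force $R=R'$ in every model and every weak model, so we ignore the distinction.

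*A model for $N=\infty$.* Let $\mathrm{Null}$ mean measure zero, and interpret the other predicates arbitrarily. Then (a) holds, and the guard holds for every $E$.

*A model for $N\in\mathcal I$.* Take a model of $\Phi$ on $\{0,\dots,N\}$. Let each of its predicates hold of a tuple of sets if it holds of their cardinalities. Let $\mathrm{Null}$ mean empty and let $\mathrm{Eq}$ mean equal cardinality. Let $B_W(\mathbf X,Y)$ mean that no $v\le\#Y$ satisfies $W(\#\mathbf X,v)$. Then (a), (b) and (c) hold. If $E$ is not a singleton, the guard holds. If it is, then $\#(Y\cup E)\in\{\#Y,\#Y+1\}$, and (d) holds.

By Proposition 1, the game has an MF-MPE for every $N\in\mathcal I\cup\{\infty\}$.

*The remaining sizes.* Suppose that the game has a $\frac1{100}$-MF-MPE for a finite $N\ge2$. Proposition 2 gives a 1-weak model. In it, $\mathrm{Null}(X)$ depends only on $\#X$. If it held of a nonempty set, it would hold of all sets of that size and hence of their union $\Omega$, contrary to (a). So only the empty set can be null.

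By Lemma 2, the guard is then unavailable when $E$ is a singleton. For such $E$, the clauses (b), (c) and (d) hold without their guards.

Restrict the predicates to the $N+1$ initial segments $[v]=\{1,\dots,v\}$, where $0\le v\le N$. By (b), $\mathrm{Eq}$ is equality on these. By (c), the universal clauses of $\Phi$ hold. Suppose that $W(\mathbf X,[v])$ failed for all $v$. Then (d), applied with $E=\{v+1\}$, would give $B_W(\mathbf X,[v])$ for all $v$ by induction. This is false at $v=N$. So $\Phi$ has a model of size $N+1$, and $N\in\mathcal I$.

**Statement 3 implies statement 1.** Fix the game, and take $\varepsilon$ rational. Consider the grid of prescriptions whose probabilities are multiples of $1/(LN)$, where $L$ is a large integer constant. Both this grid and $\mathcal Z_N$ have size $N^{O(1)}$.

Round the prescriptions of some or all teams in a Markov profile to the grid, and couple the $KNT$ action draws. The two trajectories differ with probability $O(1/L)$. For large $L$, rounding therefore changes every cost-to-go by at most $\varepsilon/10$. A best response to a Markov profile can be taken Markov, since it solves a finite-state Markov decision problem with compact action sets and continuous data.

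Guess a Markov profile on the grid, and accept if no deviation on the grid gains more than $\varepsilon/2$ at any stage and mean field. This can be checked exactly by backward induction in time $N^{O(1)}$. Indeed, $T$ is fixed, and each transition probability is a sum of polynomially many products of multinomial probabilities, all rational with polynomial bit length.

If $\varepsilon_N^*=0$, then rounding an $(\varepsilon/10)$-MF-MPE gives a $(3\varepsilon/10)$-MF-MPE on the grid, which is accepted. Conversely, an accepted profile is a $(6\varepsilon/10)$-MF-MPE, so $\varepsilon_N^*<\varepsilon$ and $N\in\mathcal I$. Hence $\mathcal I\in\mathrm{NE}$. ∎
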